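# Hebbian Networks for Principal Subspace Learning Need Quadratically Many Plastic Lateral Synapses, Unless They Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbian/anti-Hebbian networks extract a $K$-dimensional principal subspace using a plastic connection between every pair of output neurons. In the network of Minden, Pehlevan, and Chklovskii these connections vanish at the solution, which raises the question of how many are needed. We show that the answer depends on whether the network must come to rest. Consider a Hebbian layer with an arbitrary linear lateral circuit containing $m$ adaptive variables. If the network is derived from a min-max objective, then for almost every input spectrum a stable representation of dimension $r$ requires $m\ge r(r+1)/2$. This bound is sharp, so not one lateral connection can be pruned. A quadratic barrier persists for arbitrary, even nonlocal, lateral learning rules. We then show that no lateral plasticity is needed if receptive fields may drift. With $K$ adaptive gains, a fixed chain of $K-1$ lateral links, and sufficiently strong spontaneous input activity, an iteration-free network with local rules learns the exact principal subspace while its filters rotate within it. We prove convergence offline and online, from random initialization, with polynomial bounds. A gated version reproduces the subspace iterates of Oja's algorithm exactly and so inherits its near-optimal sample complexity.

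## I. Introduction

Hebbian neurons that receive the same input all tend to learn its first principal component. To represent $K$ dimensions they must be kept apart. The standard local mechanism is anti-Hebbian plasticity between all pairs of neurons, both in classical networks [3]–[5] and in those derived from similarity matching [1], [2]. Its cost grows as $K^2$, whereas large neural populations are sparsely connected.

Minden, Pehlevan, and Chklovskii [1] removed a different implausible feature of these networks, their fast recurrent dynamics, by making the lateral matrix diagonal at the solution. They noted that this predicts a pruning of the lateral connections. If those connections end up carrying no signal, can the network do without them?

In this paper we give two answers. A network that settles at a fixed point needs on the order of $K^2$ adaptive lateral variables (Theorems 1 and 2). A network that keeps moving needs only one gain per neuron and a fixed nearest-neighbor chain (Theorems 3–5). The chain rotates the filters so that every correlation between neurons eventually appears in the variance of a single neuron, where a gain can correct it.

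Recent convergence results concern fully connected plastic networks. Lipshutz and Lipshutz [6] prove almost-global convergence of the offline dynamics for equal learning rates, and Centorrino, Bullo, and Russo [7] treat separated time scales. Networks without plastic lateral synapses have used nonlocal updates [8] or a global error signal [9]. The closest work on counting variables is by Duong et al. [10], who whiten a fixed $K$-dimensional signal using $K(K+1)/2$ adaptive gains along a fixed frame. Our chain can be viewed as scanning such a frame over time. Qin et al. [11] study drift caused by noise in fully plastic networks. We know of no earlier lower bound on the lateral plasticity needed to stabilize a learned subspace, nor of a network in which drift replaces it.

Several ideas come from other fields. The overall picture parallels competitive exclusion in ecology and its failure away from equilibrium [12]. The inequality in Theorem 1 has the form of the rank bound for semidefinite programs [13]. Theorem 2 is a quantitative form of the Hautus test [14], related to the exponential cost of controlling networks with few inputs [15]. Alternating rotation with normalization, monitored by a log-determinant, is used in Gaussianization [16]. We also use the principle that observability implies damping [17] and the spin chain of Christandl et al. [18]. Learning from spontaneous noise appears in the work of Linsker [19].

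## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the operator norm. Inputs are $x\in\mathbb R^N$ and outputs are $y\in\mathbb R^K$, with $2\le K<N$. The matrix $C=\mathbb E[xx^\top]$ has orthonormal eigenvectors $u_i$ and eigenvalues $c_1\ge\dots\ge c_N>0$, with $c_K>c_{K+1}$. The first $K$ eigenvectors form the columns of $U_K$ and span the principal subspace. The others form $U_\perp$. For feedforward weights $W\in\mathbb R^{K\times N}$, put $W_K=WU_K$ and $W_\perp=WU_\perp$.

### A. Optimization Problems

A linear lateral circuit turns the feedforward drive $Wx$ into the output

$$y=G(\theta)Wx .$$

Here $\theta$ ranges over an open subset of $\mathbb R^m$, $m\ge1$, and lists everything in the circuit that adapts: lateral weights, interneuron synapses, and gains. Fixed connections are not counted. Similarity matching leads to problems of the form

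$$\min_W\max_\theta\ \mathcal L,\qquad \mathcal L=\tfrac12\|W\|^2-\tfrac12\operatorname{Tr}\big(W^\top G(\theta)WC\big)-\Phi(\theta).\tag{1}$$

In [1], $\theta$ is a symmetric matrix $M$ and $G=M^{-1}$, so $m=K(K+1)/2$. For a fixed positive diagonal $\Lambda$, projection corresponds to $\Phi=\frac14\operatorname{Tr}(\Lambda M\Lambda M)$ and whitening to $\Phi=\frac12\operatorname{Tr}(M\Lambda^2)$.

### B. Dynamical Systems

Averaging the Hebbian rule $\Delta W\propto yx^\top-W$ over inputs gives

$$\dot W=G(\theta)WC-W,\qquad \dot\theta=g(W,\theta),\tag{2}$$

where a dot denotes $d/ds$. We call any such system with smooth $G$ and $g$ a *Hebbian network*. The rule $g$ need not be local and may depend on $C$ in any way.

The network is *normative* if $G$ is symmetric and real analytic and $g=\Xi\nabla_\theta\mathcal L$, for some smooth $\Phi$ and some symmetric positive definite matrix $\Xi$ of learning rates. Then (2) is gradient descent-ascent on (1).

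We call a fixed point *unstable* if its Jacobian has an eigenvalue with positive real part. By the center-stable manifold theorem, the initial conditions that converge to unstable fixed points form a Lebesgue null set, even if these points are not isolated (see [21]).

## III. Results

We first bound what a network can represent at rest. We then construct a drifting network that exceeds these bounds and turn it into an online algorithm. Proofs are in the appendix.

### A. Stability of Dynamical Systems

The difficulty that a lateral circuit must overcome does not depend on its design.

**Lemma 1.** *At a fixed point of (2), each nonzero vector $f_j=Wu_j$ is an eigenvector of $G(\theta)$ with eigenvalue $1/c_j$. With $\theta$ held fixed, the perturbation $f_ju_i^\top$ of $W$ grows at rate $c_i/c_j-1$.*

Thus every pair of represented components with different variances contributes a growing mode.

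**Theorem 1.** *Fix a normative network. For all spectra $(c_1,\dots,c_N)$ outside a null set depending only on $G$, every fixed point whose rank $r=\operatorname{rank}W$ satisfies*

$$r(r+1)/2>m$$

*is unstable. Hence, for almost every initial condition, the state either fails to converge or has a limit with $r(r+1)/2\le m$. For every spectrum with distinct eigenvalues, the same statements hold with $r(r-1)/2$ in place of $r(r+1)/2$.*

The bound is attained, because the fully connected network has $m=K(K+1)/2$ and has linearly stable fixed points of rank $K$ [2], [6].

Now clamp a single pair $M_{ij}=M_{ji}$, $i\ne j$, to zero in either exact-inversion network of [1]. For almost every spectrum and all learning rates, every fixed point of rank $K$ becomes unstable. The same holds for the iteration-free networks of [1] at fixed points with diagonal $M$, where their Jacobians agree with those of the exact networks. The lateral weights vanish at the solution, but each must remain plastic.

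Next we allow any rule $g$. At a fixed point whose rows span the principal subspace, define the *amplification*

$$\Gamma=\sup\frac{\|W_K^{-1}\delta W(s)\|}{\|W_K^{-1}\delta W(0)\|},$$

where the supremum is over $s\ge0$ and nonzero solutions of the linearized system with $\delta\theta(0)=0$. It measures how much a small relative error in the synapses can grow before it is corrected.

**Theorem 2.** *Consider any Hebbian network and any fixed point whose rows span the principal subspace.*

*(a) If $q\ge1$ of the pairs $i<j\le K$ have $c_i/c_j-1\in[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$, then*

$$\Gamma\ge\left(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\right)^{\lceil q/m\rceil-1}.$$

*(b) If $c_1=\dots=c_{\lfloor K/2\rfloor}>c_{\lfloor K/2\rfloor+1}=\dots=c_K$ and $m<\lfloor K^2/4\rfloor$, the fixed point is unstable.*

Part (a) applies to every spectrum with distinct eigenvalues. Let $\chi$ be the ratio of the largest to the smallest of the $K(K-1)/2$ rates. Covering the rates by intervals of the form $[\lambda,3\lambda]$ gives

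$$m\ \ge\ \frac{K(K-1)}{2\,(1+\log_3\chi)\,(1+\log_2\Gamma)}.\tag{3}$$

If $\chi$ and $\Gamma$ are polynomial in $K$, then $m=\Omega(K^2/\log^2K)$. The appendix extends (a) to neurons with Oja-type weight decay.

### B. Avoiding Lateral Plasticity

We keep the two-step neural dynamics of [1] but make the lateral weights fixed and antisymmetric. A *chain* is an antisymmetric tridiagonal $K\times K$ matrix $J$ with $\|J\|_2\le1$ and all $J_{i,i+1}\ne0$. With inverse gains $D=\operatorname{diag}(d_1,\dots,d_K)$ and coupling $\varepsilon>0$, let

$$G(d)=D^{-1}+\varepsilon D^{-1}JD^{-1},$$

$$\dot W=G(d)WC-W,\qquad \dot d_i=\frac{(G(d)WCW^\top)_{ii}}{d_i}-d_i .\tag{4}$$

This is a Hebbian network with $m=K$. The property of $J$ that we need is that, for some $\ell\ge1$ and $0<\sigma\le1$,

$$\frac1\ell\int_0^\ell\big\|\operatorname{diag}(e^{uJ}Ee^{-uJ})\big\|^2du\ \ge\ \sigma^2\|E\|^2\quad\text{for all symmetric }E.\tag{5}$$

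**Lemma 2.** *Every chain satisfies (5) for some $\ell$ and $\sigma$. The chain*

$$J_{i,i+1}=\sqrt{i(K-i)}/K\tag{6}$$

*satisfies it with $\ell=\pi K$ and $\sigma^2=1/(2K)$.*

Let the stimuli have second moment $S$, with $0\preceq S\preceq I$ and a gap $\gamma>0$ between its $K$th and $(K+1)$st eigenvalues. The network receives the stimulus scaled by $\sqrt\rho$, plus independent zero-mean white spontaneous activity. Thus

$$C=I+\rho S,$$

which has the same principal subspace as $S$. We measure subspace error and conditioning by

$$T(W)=W_K^{-1}W_\perp,\qquad V(W)=\operatorname{Tr}(WW^\top)-\log\det(WW^\top)-K.$$

The singular values of $T$ are the tangents of the principal angles between the row space of $W$ and the principal subspace. The function $V$ is nonnegative and vanishes exactly when the rows are orthonormal.

We initialize with $d_i=1$ and a matrix $W_0$ with unit rows such that

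$$V(W_0)\le v,\qquad \|T(W_0)\|\le R,\qquad R\ge1.\tag{7}$$

Almost every matrix with unit rows satisfies (7) for some $v$ and $R$. For uniformly random orthonormal rows, (7) holds with $v=0$ and $R=(NK^3/p^3)^{1/2}$ with probability at least $1-2p$.

From now on, $a$ and $A$ denote sufficiently small and sufficiently large positive constants depending only on $v$. The notations $\lesssim$ and $O(\cdot)$ hide such constants. Given a tolerance $0<\delta\le1$, we require

$$0<\varepsilon\le \frac{a\gamma}{R},\qquad 0<\rho\le\frac{a\,\delta^2\sigma^2\varepsilon^3}{\ell^3\sqrt K}.\tag{8}$$

**Theorem 3.** *Under (5), (7), and (8), the solution of (4) exists for all $s\ge0$ and*

$$\|T(W(s))\|\le Re^{-\rho\gamma s/2}.$$

*For all sufficiently large $s$,*

$$\|W(s)W(s)^\top-I\|\le\delta,\qquad \max_{0\le u\le\ell/\varepsilon}\|W(s+u)-e^{\varepsilon uJ}W(s)\|\le\delta.\tag{9}$$

*Both $T\to0$ and (9) also hold for all initial conditions $(W,d)$ in a neighborhood of the given one.*

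The subspace is learned exactly and the filters stay nearly orthonormal, but they keep rotating. For the chain (6), $e^{\ell J/2}$ reverses the order of the coordinates up to sign, so neurons $i$ and $K+1-i$ repeatedly exchange receptive fields.

This motion cannot be avoided. If the top eigenvalues of $S$ have the two levels of Theorem 2(b), so do those of $C$. For $K\ge5$, no Hebbian network with $m=K$ can then settle on the principal subspace from a set of positive measure. The network (4) learns that subspace, on the same input, from an open set.

### C. Online Algorithms

Replacing averages in (4) by samples gives the following algorithm, which costs $O(KN)$ operations per input.

> **Algorithm 1: Online subspace learning with fixed lateral weights**
>
> **Input:** initial weights $W$, inverse gains $d_i=1$, chain $J$, coupling $\varepsilon$.
>
> **for** $t=0,1,2,\dots$
>
> 1. $\tilde y\leftarrow D^{-1}Wx_t$
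> 2. $y\leftarrow\tilde y+\varepsilon D^{-1}J\tilde y$
> 3. $W\leftarrow W+\alpha_t(yx_t^\top-W)$
> 4. $d_i\leftarrow d_i+\alpha_t(y_i\tilde y_i-d_i)$ for each $i$

**Theorem 4.** *Assume (5), (7), and (8). Let the inputs be i.i.d., with $\mathbb E[x_tx_t^\top]=I+\rho S$ and $\|x_t\|^2\le B$. Given $0<p<1$, take*

$$\alpha_t=\frac{2}{\rho\gamma\,(t+t_0)},\qquad t_0\ge3,\qquad \frac{t_0}{\log(t_0/p)}\ge A\Big(\frac{BR}{\rho^2\gamma^2}\Big)^2 .$$

*With probability at least $1-p$, Algorithm 1 is well defined for all $t$, satisfies $\limsup_t\|W_tW_t^\top-I\|\le\delta$, and obeys*

$$\|T(W_t)\|\lesssim\frac{R\,t_0}{t+t_0}+\frac{R^2B}{\rho^2\gamma^2}\sqrt{\frac{\log((t+t_0)/p)}{t+t_0}}\qquad\text{for all }t\ge0.$$

For the chain (6) and random initialization, the squared error therefore decays as $(\log t)/t$. The prefactor is polynomial in $N$, $B$, $1/\gamma$, $1/\delta$, and $1/p$ when equality holds in (8).

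This polynomial is large, in part because the network cannot tell stimuli from spontaneous activity. Suppose instead that it alternates between two phases:

$$W\leftarrow W+b\,(Wx)x^\top,\qquad\text{then}\qquad W\leftarrow W+\alpha\,(G_WW-W).\tag{10}$$

Here $G_W$ is $G(d)$ with $d_i$ equal to the norm of row $i$ of $W$. The first phase is Hebbian learning from a stimulus, with the lateral circuit and gains bypassed. The second is the summed Hebbian update, with one decay step, from a spontaneous wave that activates the $N$ inputs one at a time.

**Theorem 5.** *Assume (5). Let $W_0$ have orthonormal rows, $0<\varepsilon\le a$, and $0<\alpha\le a\delta^2\sigma^2\varepsilon^3/(\ell^3\sqrt K)$. Let $x_1,x_2,\dots$ be arbitrary nonzero stimuli and $b_1,b_2,\dots$ arbitrary positive step sizes. For each $x_t$, apply (10) a total of $k_t=\lceil b_t\|x_t\|^2/\alpha^2\rceil$ times, with $b>0$ defined by $(1+b\|x_t\|^2)^{k_t}=1+b_t\|x_t\|^2$. Then after each stimulus $\|WW^\top-I\|\le\delta$, and $W$ has the same row space as*

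$$W_0(I+b_1x_1x_1^\top)\cdots(I+b_tx_tx_t^\top).$$

This is the subspace computed by Oja's algorithm with Gram–Schmidt orthonormalization, so its subspace guarantees transfer unchanged. For example, take i.i.d. stimuli with $\|x_t\|^2\le B$, random initialization, and the step sizes of [20, Theorem 2.3]. After a burn-in of $t_1=\tilde O(KB^2/(p\gamma)^2)$ stimuli, the sine of the largest principal angle at time $t$ is

$$O\!\left(\frac B\gamma\sqrt{\frac{\log(KB/(\gamma p))}{t-t_1}}\right)$$

with probability at least $1-p$. This nearly matches the matrix Bernstein bound for batch PCA.

### D. Biologically Plausible Implementation

Algorithm 1 uses one feedforward pass and one exchange between neighbors. Each feedforward synapse changes according to its own weight and its pre- and postsynaptic activities. Each gain depends on two successive activities of its own neuron. There is no global error signal and no gating, and gains and synapses share one learning rate.

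The chain needs no fine tuning beyond antisymmetry, since Lemma 2 allows any nonzero link strengths. It can also obey Dale's law. Conjugating $J$ by a diagonal sign matrix preserves (5), and a suitable choice makes the lateral projections of successive neurons alternately excitatory and inhibitory.

Although individual responses drift, output similarities are nearly constant. For the filter matrix $F=G(d)W$, the matrix $F^\top F$ is eventually within $O(\delta+\varepsilon)$ of $U_KU_K^\top$ in operator norm. This is the quantity that the unweighted similarity matching objective determines.

## IV. Numerical Examples

We evaluate the bounds directly, without simulation. Take $K=10^4$ neurons with ten adaptive circuit variables each, so $m=10^5$. By Theorem 1, for almost every spectrum a normative network can stably represent at most $446$ dimensions. Representing all $10^4$ requires $50{,}005{,}000$ variables.

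For an arbitrary lateral rule, take $c_k=1/k$. The $K^2/16$ pairs with $K/4<i\le K/2$ and $3K/4<j\le K$ have rates in $[1/2,3]$. Theorem 2 gives $\Gamma\ge1.4^{62}>10^9$. By comparison, the drifting network uses $10^4$ gains and $9{,}999$ fixed links.

## V. Discussion

Plastic lateral synapses are usually explained by the need to decorrelate outputs. Our results identify a role that remains after the outputs are decorrelated and the lateral weights have vanished: suppressing quadratically many growing modes of Hebbian learning. Rotation lets $K$ gains do the same work over time. Representational drift can thus be the mechanism that preserves the dimension of a sparsely connected population's code.

The results have limits. The lower bounds concern linear neurons and averaged plasticity, so they do not cover three-factor rules or circuits that change on the time scale of one input. They rule out robust convergence of the whole state, and the motion could reside in the circuit as well as in the receptive fields. For arbitrary rules, a factor of about two separates Theorem 2(b) from full connectivity. Finally, the parameters in (8) depend on the initialization through $v$ and $R$, and they require spontaneous activity to dominate the stimulus. We do not know how far that requirement can be relaxed without gating.

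## Appendix: Proofs

### Proof of Lemma 1

Multiplying $GWC=W$ by $u_j$ gives $c_jGf_j=f_j$. Hence $X=f_ju_i^\top$ satisfies $GXC-X=(c_i/c_j-1)X$. ∎

### Proof of Theorem 1

*The exceptional spectra.* For each $r\le K$, consider all tuples $(\theta,\xi_1,\dots,\xi_r,\mu,b)$, with unit vectors $\xi_i\in\mathbb R^K$, $\mu\in\mathbb R^r$, and a unit vector $b\in\mathbb R^r$, such that

$$G(\theta)\xi_i=\mu_i\xi_i\ \ (i\le r),\qquad \sum_i b_i\,\xi_i^\top\frac{\partial G}{\partial\theta_k}\xi_i=0\ \ (k\le m).$$

They form a real analytic set, which is a countable union of analytic submanifolds [22]. On each submanifold, differentiating the eigenvalue equation and using the symmetry of $G$ gives $d\mu_i=\xi_i^\top(dG)\xi_i$. Therefore $\sum_ib_i\,d\mu_i=0$, so every point is critical for the projection to $\mu$. By Sard's theorem the image of this projection is null in $\mathbb R^r$.

Exclude the spectra with a repeated eigenvalue, and those for which some tuple $(1/c_{i_1},\dots,1/c_{i_r})$ with distinct indices lies in this image. The excluded set is null.

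*Negative directions of the Hessian.* Take a fixed point of rank $r$ and let $\mathcal I=\{i:Wu_i\ne0\}$. By Lemma 1, the vectors $\xi_i=Wu_i/\|Wu_i\|$, $i\in\mathcal I$, are eigenvectors of $G$ with distinct eigenvalues. They are thus orthonormal, and $|\mathcal I|=r$. The Hessian $H$ of $\mathcal L$ has quadratic form

$$Q(X,\eta)=\langle X,X-GXC\rangle-2\langle X,G'[\eta]WC\rangle+Q_0(\eta),$$

where $G'[\eta]$ is the derivative of $G$ in direction $\eta$ and $Q_0$ is a quadratic form.

The matrices $X_{ij}=\xi_ju_i^\top$, $i,j\in\mathcal I$, are orthonormal eigenvectors of $X\mapsto X-GXC$, with eigenvalues $1-c_i/c_j$. So for some $\lambda_0>0$ we have $Q(X,0)\le-\lambda_0\|X\|^2$ on $\mathcal N=\operatorname{span}\{X_{ij}:i<j\}$. This gives $r(r-1)/2$ negative directions, using only that the eigenvalues are distinct.

For a nonexceptional spectrum, the $r$ functionals

$$\eta\mapsto\langle X_{ii},G'[\eta]WC\rangle=c_i\|Wu_i\|\,\xi_i^\top G'[\eta]\xi_i$$

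are linearly independent. Choose a linear map $b\mapsto\eta(b)$ on which they take the values $b_i$. There is a constant $\kappa$ such that, for $X\in\mathcal N$ and $h>0$,

$$Q\Big(X+\sum_ib_iX_{ii},\,h\eta(b)\Big)\le-\lambda_0\|X\|^2-2h\|b\|^2+\kappa\big(h\|X\|\|b\|+h^2\|b\|^2\big).$$

For small $h$ the right side is negative definite in $(X,b)$. Hence $H$ has at least $r(r+1)/2$ negative eigenvalues.

*Instability.* The Jacobian of (2) is $-\Sigma^{-1}H$, where $\Sigma=\operatorname{diag}(I,-\Xi^{-1})$. For large $\lambda$, the symmetric matrix $H+\lambda\Sigma$ has exactly $m$ negative eigenvalues. If $H$ has more than $m$, so does $H+\lambda\Sigma$ for small $\lambda>0$. By continuity, $H+\lambda\Sigma$ is singular at some $\lambda>0$, and this $\lambda$ is an eigenvalue of the Jacobian. The statement about initial conditions follows from Section II-B. ∎

### Proof of Theorem 2

Put $X=W_K^{-1}\delta W\,U_K$. By Lemma 1, the linearized equation for $X_{ji}$ is $\dot X_{ji}=(c_i/c_j-1)X_{ji}$ plus a linear function of $\delta\theta$. Collect the $q$ selected entries in a vector $z$. Then

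$$\dot z=\Delta z+\Psi\,\delta\theta,$$

where $\Delta$ is diagonal with entries in $[\lambda_-,\lambda_+]$ and $\Psi$ has $m$ columns.

(a) Let $k=\lceil q/m\rceil-1$. Since $km<q$, some unit vector $\xi$ is orthogonal to all columns of $\Psi,\Delta\Psi,\dots,\Delta^{k-1}\Psi$. Put $\lambda=(\lambda_++\lambda_-)/2$ and $\phi_j=\xi^\top(\Delta-\lambda I)^jz$. Whatever the signal $\delta\theta(s)$ is,

$$\dot\phi_j=\lambda\phi_j+\phi_{j+1}\qquad(0\le j<k).$$

Start from $z(0)=\xi$, with the other entries of $X$, as well as $\delta W\,U_\perp$ and $\delta\theta$, equal to zero. We may assume $\Gamma<\infty$. Then $\|z(s)\|\le\Gamma$, and boundedness forces

$$\phi_j(s)=-\int_0^\infty e^{-\lambda u}\phi_{j+1}(s+u)\,du .$$

Consequently

$$1=\phi_0(0)\le\lambda^{-k}\sup_s|\phi_k(s)|\le\Big(\frac{\lambda_+-\lambda_-}{2\lambda}\Big)^k\Gamma .$$

(b) Select the $q=\lfloor K^2/4\rfloor$ pairs with one index in each level. Then $\Delta=\lambda I$ with $\lambda=c_1/c_K-1>0$. Since $m<q$, some $\xi\ne0$ has $\xi^\top\Psi=0$. The functional $\xi^\top z$ is a left eigenvector of the Jacobian with eigenvalue $\lambda$. ∎

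*Oja-type decay.* Suppose instead that $\dot W=G(\theta)WC-H(\theta)W$, where $G\succ0$ and $H$ are symmetric at the fixed point. Then $G^{-1}H$ has eigenvalues $c_1,\dots,c_K$, and with $\theta$ fixed the vector $\delta W\,u_i$ evolves by the symmetric matrix

$$c_iG-H=G^{1/2}\big(c_iI-G^{-1/2}HG^{-1/2}\big)G^{1/2}.$$

By Ostrowski's theorem [23, Theorem 4.5.9], its eigenvalues are $g_{ij}(c_i-c_j)$ with $\lambda_{\min}(G)\le g_{ij}\le\lambda_{\max}(G)$. The proof of (a) applies with these rates, and with amplification measured by $\|\delta W\|$.

### Proof of Lemma 2

Suppose the diagonal of $E(u)=e^{uJ}Ee^{-uJ}$ vanishes on $[0,\ell]$. Assume inductively that all entries with $|i-j|\le k$ vanish there. The $(i,i+k)$ entry of $dE/du=JE-EJ$ gives

$$J_{i,i-1}E_{i-1,i+k}=J_{i+k+1,i+k}E_{i,i+k+1},$$

where the left side is zero for $i=1$. (For $k=0$ each term occurs twice, by symmetry.) Taking $i=1,2,\dots$ in turn shows that the next band vanishes. Thus $E=0$, and the quadratic form in (5) is positive definite.

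For (6), $KJ/2$ generates rotations about the $y$ axis in the spin-$(K-1)/2$ representation of $SU(2)$. So $\|J\|_2=(K-1)/K$, and $e^{uJ}$ represents rotation by the angle $\varphi=2u/K$.

Under conjugation, the Hermitian matrices split orthogonally into one copy of the spherical harmonics of each degree $l=0,\dots,K-1$. The diagonal matrices are those fixed by rotations about the $z$ axis. They therefore have an orthonormal basis $Z_0,\dots,Z_{K-1}$ corresponding to the zonal harmonics. With $Z_l(\varphi)=e^{-uJ}Z_le^{uJ}$, the left side of (5) for $\ell=\pi K$ is

$$\sum_{l=0}^{K-1}\frac1{2\pi}\int_0^{2\pi}\langle E,Z_l(\varphi)\rangle^2d\varphi .$$

By the addition theorem, $\langle Z_l(\varphi),Z_l(\psi)\rangle=P_l(\cos(\varphi-\psi))$, where the Legendre polynomial satisfies

$$P_l(\cos\varphi)=\sum_{k=0}^lb_kb_{l-k}e^{\mathrm i(l-2k)\varphi},\qquad b_k=4^{-k}\binom{2k}k .$$

The $l$th quadratic form has the same nonzero eigenvalues as its Gram kernel, namely the $l+1$ numbers $b_kb_{l-k}$. The ranges of these forms are orthogonal and consist of real symmetric matrices. Their dimensions sum to $K(K+1)/2$, so they fill that space. Finally, induction using $b_{k+1}/b_k=(2k+1)/(2k+2)$ gives $b_k\ge(4k+1)^{-1/2}$. Hence $b_kb_{l-k}\ge1/(2l+1)\ge1/(2K)$. ∎

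### Random initialization

For uniformly random orthonormal rows, $T(W_0)$ is distributed as $Y_1^{-1}Y_2$, with independent standard Gaussian matrices of sizes $K\times K$ and $K\times(N-K)$. The quantity $\|Y_1^{-1}\|^2$ is the sum of the inverse squared distances from each row of $Y_1$ to the span of the others. Each distance is distributed as $|\mathcal N(0,1)|$, so all exceed $p/K$ with probability at least $1-p$. In that case $\mathbb E[\|T\|^2\mid Y_1]\le NK^3/p^2$. Markov's inequality gives the claim following (7).

### Two estimates with disturbances

Let $n_i$ be the norm of row $i$ of $W$, let $P=WW^\top$, and define

$$\Omega=\{W:\ V(W)\le v+2,\ \ |n_i-1|\le\tfrac12\text{ for all }i\}.$$

Since $V$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues of $P$, on $\Omega$ we have $\|P\|_2,\|P^{-1}\|_2\lesssim1$ and $V\asymp\|P-I\|^2$. Also, whenever all inverse gains and row norms are at least $1/4$ and $\|W\|_2\lesssim1$,

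$$\|G(d)-G(d')\|\lesssim\|d-d'\|,\qquad\|G_WW-G_{W'}W'\|\lesssim\|W-W'\|.\tag{11}$$

**Lemma 3.** *Assume (5), $\varepsilon\le a$, and $\mu\le a\delta^2\sigma^2(\varepsilon/\ell)^3$. Let $W(s)$ be continuous and piecewise $C^1$, with $V(W(0))\le v+1$ and $|n_i(0)-1|\le\varepsilon$. Suppose that, until it leaves $\Omega$,*

$$\dot W=(G_W-I)W+Y,\qquad\|Y\|\le\mu .$$

*Then $W$ stays in $\Omega$ and $|n_i-1|\le5\varepsilon$. If the curve is defined for all $s\ge0$, then (9) holds for all large $s$, and for all $s\ge0$ when $V(W(0))=0$.*

*Proof.* We work up to the first time $W$ reaches the boundary of $\Omega$. With $\hat w_i$ the normalized rows of $W$ and $Y_i$ the rows of $Y$,

$$\dot n_i=1-n_i+\frac{\varepsilon}{n_i}\sum_jJ_{ij}\langle\hat w_i,\hat w_j\rangle+\langle\hat w_i,Y_i\rangle .$$

The last two terms total at most $4\varepsilon+\mu\le5\varepsilon$ in absolute value. Hence $|n_i-1|\le5\varepsilon$.

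Put $h=\|\operatorname{diag}(P-I)\|$. Differentiating $V$ gives

$$\dot V=2\operatorname{Tr}\big((P-I)(G_W-I)\big)+2\langle(I-P^{-1})W,Y\rangle .$$

The off-diagonal part of $G_W$ is antisymmetric and contributes nothing to the trace. Therefore

$$\dot V=-2\sum_i\frac{(n_i^2-1)^2}{n_i(n_i+1)}+O(\mu)\le-\tfrac12h^2+A\mu.\tag{12}$$

Let $L=\ell/\varepsilon\ge1$ and $\mathcal D(s)=\int_s^{s+L}h^2$. By (11), $\|G_W-I-\varepsilon J\|\lesssim h$. Since $e^{\varepsilon uJ}$ is orthogonal, variation of constants and Cauchy–Schwarz give

$$\|W(s+u)-e^{\varepsilon uJ}W(s)\|\lesssim\sqrt{L\mathcal D(s)}+L\mu\qquad(0\le u\le L).\tag{13}$$

The same bound holds for $\|P(s+u)-e^{\varepsilon uJ}P(s)e^{-\varepsilon uJ}\|$. Apply (5) to $E=P(s)-I$ and use the triangle inequality in $L^2$:

$$\sigma\|P(s)-I\|\le\sqrt{\mathcal D(s)/L}+A\big(\sqrt{L\mathcal D(s)}+L\mu\big).$$

Thus $\mathcal D(s)\ge a_1\sigma^2V(s)/L-L\mu^2$, for some $a_1\in(0,1]$ depending only on $v$. Integrating (12) now yields

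$$V(s+L)\le\Big(1-\frac{a_1\sigma^2}{2L}\Big)V(s)+AL\mu .$$

Iterate over complete windows and use (12) on the remaining partial window:

$$V(s)\le\Big(1-\frac{a_1\sigma^2}{2L}\Big)^{\lfloor s/L\rfloor}V(0)+\frac{AL^2\mu}{\sigma^2}.$$

The constants in these estimates do not depend on $a$. The last term is $O(a\delta^2/L)$, so for small $a$ the boundary of $\Omega$ is never reached.

For large $s$, and for all $s$ if $V(0)=0$, we obtain $V(s)\lesssim a\delta^2/L$. By (12), $\mathcal D(s)\le2V(s)+2AL\mu\lesssim a\delta^2/L$. So both $\|P-I\|$ and the right side of (13) are $O(\sqrt a\,\delta)$. This proves (9) for small $a$. ∎

**Lemma 4.** *Assume (5) and (8). Let $W(s)$ be continuous and piecewise $C^1$, start as in Lemma 3, and have $\|T(W(0))\|\le2R$. Suppose that, until it leaves $\Omega$,*

$$\dot W=G_WWC-W+E,\qquad\|E\|\le a\rho\gamma/R .$$

*Then the conclusions of Lemma 3 hold, $\|T\|\le2R$ throughout, and for almost every $s$,*

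$$\frac d{ds}\|T\|\le-\frac{\rho\gamma}2\|T\|+AR^2\|E\|.\tag{14}$$

*Proof.* On $\Omega$, the disturbance $Y=\rho G_WWS+E$ has norm $O(\rho\sqrt K)$. So Lemma 3 applies if $a$ in (8) is small enough. In particular, $\|G_W-I\|_2\lesssim\varepsilon$.

While $\|T\|\le3R$, the identity $W_K^{-1}PW_K^{-\top}=I+TT^\top$ gives $\|W_K^{-1}\|_2\lesssim R$, so $W_K$ cannot become singular. Let $S_K=U_K^\top SU_K$ and $S_\perp=U_\perp^\top SU_\perp$. From $\dot T=W_K^{-1}(\dot W_\perp-\dot W_KT)$ we get

$$\dot T=\rho\,(W_K^{-1}G_WW_K)(TS_\perp-S_KT)+W_K^{-1}(EU_\perp-EU_KT).$$

The map $T\mapsto TS_\perp-S_KT$ multiplies each entry by a number in $[-1,-\gamma]$. Moreover,

$$\|W_K^{-1}G_WW_K-I\|_2\le A\varepsilon R\le\gamma/2 .$$

Taking the inner product with $T$ gives (14). For small $a$, its right side is negative when $2R\le\|T\|\le3R$. Hence $\|T\|\le2R$ throughout. ∎

### Proof of Theorem 3

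Along (4),

$$\frac d{ds}(n_i^2-d_i^2)=-2(n_i^2-d_i^2),$$

a diagonal analogue of an identity in [6]. With the stated initialization, $d_i=n_i$ for all $s$. Lemma 4 with $E=0$ then gives global existence, the exponential bound, and (9).

For sufficiently close initial conditions, the same identity and (11) show that $E=(G(d)-G_W)WC$ satisfies the bound in Lemma 4 and decays exponentially. Thus (9) holds, and (14) gives $T\to0$. ∎

### Proof of Theorem 4

We use the standard device of absorbing future noise into the state [24]. Put $\beta=2/(\rho\gamma)\ge2$ and

$$\eta_t=\beta B\sqrt{\frac{\log((t+t_0)/p)}{t+t_0}} .$$

This sequence decreases. By taking $A$ large in the condition on $t_0$, we can make $\eta_0$ an arbitrarily small constant multiple of $\rho\gamma/R$. Since $\rho\le K^{-1/2}$, that condition also gives $t_0\ge KB^2$. Hence $\sqrt KB^2\alpha_t\le\eta_t$. Note that $B\ge\operatorname{Tr}C\ge1$.

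Let $\kappa=\sup_\Omega\|W\|_2$. Let $\tau$ be the first $t$ at which one of the following fails:

$$\|W_t\|_2\le\kappa+1,\qquad|n_{t,i}-1|\le\tfrac14,\qquad|d_{t,i}-1|\le\tfrac14 .$$

*Gains.* Row $i$ of $W_t$ has inner product $d_{t,i}\tilde y_i$ with $x_t$. So $q_t=n_{t,i}^2-d_{t,i}^2$ satisfies

$$q_{t+1}=(1-\alpha_t)^2q_t+\alpha_t^2y_i^2\big(\|x_t\|^2-\tilde y_i^2\big),\qquad q_0=0 .$$

For $t<\tau$ the last term is $O(B^2\alpha_t^2)$. Since $\beta\ge2$,

$$2\alpha_t(1-\alpha_t)^2+\alpha_t^2\le2\alpha_t(1-\alpha_t/2)\le2\alpha_{t+1}.$$

Induction gives $|q_t|\lesssim B^2\alpha_t$ for $t\le\tau$. Each step before $\tau$ changes $d_i$ by $O(B\alpha_t)$, so $d_{t,i}\ge1/2$ for $t\le\tau$. It follows that

$$\|n_t-d_t\|\lesssim\sqrt KB^2\alpha_t\le\eta_t\qquad(t\le\tau).\tag{15}$$

*Noise.* Let $\zeta_t=G(d_t)W_t(x_tx_t^\top-C)$ for $t<\tau$, and $\zeta_t=0$ otherwise. These are martingale differences of norm $O(B)$, so $Z_t=\sum_{k\ge t}\alpha_k\zeta_k$ converges almost surely.

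For Hilbert-space martingale differences with norms at most $b_k$, the norm of the sum exceeds $r$ with probability at most $2\exp(-r^2/(2\sum b_k^2))$ [25, Theorem 3.5]. Here $\sum_{k\ge t}\alpha_k^2\le2\beta^2/(t+t_0)$. So $\|Z_t\|\lesssim\eta_t$, except with probability $2p^2/(t+t_0)^2$. By a union bound this holds for all $t$ with probability at least $1-p$. We work on that event.

*Comparison with the differential equation.* Put $s_t=\sum_{k<t}\alpha_k$. Let $\widehat W(s)$ linearly interpolate the values $W_t+Z_t$ at the times $s_t$. For $t<\tau$ and $s_t<s<s_{t+1}$,

$$\frac{d\widehat W}{ds}=G(d_t)W_tC-W_t,\qquad\|\widehat W(s)-W_t\|\lesssim\eta_t+\alpha_t\sqrt K\lesssim\eta_t .$$

By (11) and (15), $\widehat W$ solves the equation of Lemma 4 with $\|E\|\lesssim\eta_t$.

The differential $dT=W_K^{-1}(dW_\perp-dW_K\,T)$ shows that $T$ is $O(R^2)$-Lipschitz within distance $a/R$ of any point of $\Omega$ with $\|T\|\le2R$. Also, $\|\nabla V\|\lesssim1$ on $\Omega$. Since $\|Z_0\|\lesssim\eta_0$, the point $\widehat W(0)$ satisfies the initial conditions of Lemma 4.

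That lemma therefore applies up to time $s_\tau$. If $\tau$ were finite, $\widehat W(s_\tau)$ would lie in $\Omega$ with row norms within $5\varepsilon$ of one. Together with $\|Z_\tau\|\lesssim\eta_0$ and (15), this contradicts the definition of $\tau$. Hence $\tau=\infty$. Since $s_t\to\infty$ and $Z_t\to0$, (9) gives $\limsup_t\|W_tW_t^\top-I\|\le\delta$.

*Rate.* Let $e_t=\|T(\widehat W(s_t))\|$. Integrate (14) over one step and use $e^{-1/(t+t_0)}\le(t+t_0)/(t+t_0+1)$:

$$(t+t_0+1)e_{t+1}\le(t+t_0)e_t+AR^2\beta\eta_t .$$

Since $\sum_{k<t}\eta_k\le2(t+t_0)\eta_t$, we obtain $e_t\lesssim Rt_0/(t+t_0)+R^2\beta\eta_t$. Passing from $\widehat W(s_t)$ to $W_t$ adds $O(R^2\eta_t)$, which gives the stated bound. ∎

### Proof of Theorem 5

Take $v=0$. Bernoulli's inequality gives $b\|x_t\|^2\le b_t\|x_t\|^2/k_t\le\alpha^2$.

Assign duration $\alpha$ to each application of (10), and interpolate linearly between its initial and final weights. If it starts at $W\in\Omega$, its first phase produces a matrix $W^\circ$ with $\|W^\circ-W\|\lesssim\alpha^2$. The slope of the interpolant is

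$$(W^\circ-W)/\alpha+(G_{W^\circ}-I)W^\circ ,$$

which has norm $O(\sqrt K)$. The interpolant thus stays within $O(\alpha\sqrt K)$ of $W^\circ$. By (11), it solves the equation of Lemma 3 with $\|Y\|\lesssim\alpha\sqrt K$. Since $V(W_0)=0$, that lemma gives $\|WW^\top-I\|\le\delta$ along the whole interpolant.

The second phase multiplies the weights on the left by the invertible matrix $I+\alpha(G_{W^\circ}-I)$, which preserves their row space. The $k_t$ first phases together multiply them on the right by

$$(I+b\,x_tx_t^\top)^{k_t}=I+b_tx_tx_t^\top .$$

The statement about row spaces follows by induction on $t$. ∎
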